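# ASYMPTOTIC BEHAVIOR OF OPTIMAL POLICIES IN MULTISTAGE STOCHASTIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Sample average approximations of multistage stochastic linear programs, built from $n$ observations per stage, are considered. The horizon is fixed, decisions and costs are bounded, recourse is relatively complete, and the constraint matrices take finitely many values. The distributions are otherwise arbitrary. The sample policy is shown to be exactly optimal for the true program with its costs perturbed by centered sample means of the true prices plus a remainder of mean size $O(n^{-3/4})$. No uniqueness, growth or smoothness condition is needed, and the exponent is best possible. It is then shown that, after Lebesgue almost every deterministic shift of the cost vectors, the first-stage solution and the entire policy are asymptotically normal, possibly with singular covariance. The limit is given by two linear recursions.

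## 1. Introduction

Let $\xi_1,\dots,\xi_T$ be independent random vectors, with $\xi_1$ deterministic, and let $\eta_t=(\xi_1,\dots,\xi_t)$ be the history at stage $t$. A *policy* is a sequence of Borel functions $x_t=x_t(\eta_t)\in\mathbb R^m$. We consider the program

$$
(P_0)\qquad
\begin{array}{ll}
\text{minimize}& E\sum_{t=1}^T c_t\cdot x_t,\\[2pt]
\text{subject to}& x_t\in X_t,\quad t=1,\dots,T,\\[2pt]
& A_tx_t+B_tx_{t-1}\le b_t,\quad t=2,\dots,T,
\end{array}
$$

whose data $(c_t,A_t,B_t,b_t)$ are Borel functions of $\eta_t$. The following condition is imposed.

**Condition L.** *The sets $X_t$ are nonempty polytopes, the costs $c_t$ are bounded, and the matrices $(A_t,B_t)$ take finitely many values. The constraints of stage $t$ can be satisfied for every history and every $x_{t-1}\in X_{t-1}$.*

Draw independent i.i.d. samples $\xi_t^1,\dots,\xi_t^n$, one for each stage, and replace the distribution of each $\xi_t$ by the empirical distribution. The dynamic programming equations of the resulting program prescribe a decision for every history, sampled or not. This defines the *sample policy* $\hat x$. When the data of stage $t$ depend only on $\xi_t$, this is the usual sample average approximation of a stagewise independent program. Dependent data are also covered, with the same sampled innovations used at all nodes of a stage.

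For static programs the behavior of sample solutions is well understood. Shapiro 1993 showed that, up to $o_p(n^{-1/2})$, the sample solution solves the true program with a random linear term added to the objective. His hypotheses are uniqueness, uniform second-order growth, and differentiability and equicontinuity conditions on the sampling error. He verified the stochastic conditions for two-stage programs whose right-hand side has a suitable density. Other approaches are those of King and Rockafellar 1993 and, under convexity, of Niemiro 1992 and Brunel 2025.

For several stages, the general limit theorems known to us concern optimal values and value functions (Shapiro and Cheng 2021, Milz and Shapiro 2025, Chen, Isik and Milz 2026). Limit distributions of policies have been found in special models, notably for a single inventory (Ban 2020, Zhang, Ye and Haskell 2025). The static theory cannot simply be iterated. The state passed to a stage may lie on a kink of the cost-to-go function, later decisions need not be unique or stable, and subdifferentials of general convex sample averages do not even converge uniformly (Tian and Royset 2025).

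We prove two results under Condition L. Let $(P_v)$ be the true program with costs $c_t+v_t(\eta_t)$. Let $\pi$ be a bounded optimal dual process of $(P_0)$, which exists, and put $p_t=B_t^\top\pi_t$. Define $\zeta_T=0$ and

$$
\zeta_t(\eta_t)=n^{-1}\sum_{i=1}^n p_{t+1}(\eta_t,\xi^i_{t+1})-E[\,p_{t+1}\mid\eta_t],\qquad t<T. \tag{1.1}
$$

The first result (Theorem 3.1) is that

$$
\hat x\ \text{ is optimal for }\ (P_{\zeta+r}),\qquad\text{where}\quad \mathbb E\sum_t\|r_t\|=O(n^{-3/4}).
$$

The constant depends only on the dimensions, the horizon, the constraint matrices (including those defining the $X_t$), and the bounds on $c$ and $\pi$. Thus Shapiro's principle holds for entire multistage policies, without regularity conditions, once the remainder is placed in the costs. The remainder has the order found by Bahadur 1966 and Kiefer 1967 for sample quantiles.

The second result (Theorems 4.1 and 4.2) concerns the costs $c_t+\gamma_t$, with $\gamma\in\mathbb R^{mT}$ deterministic. For Lebesgue almost every $\gamma$ the optimal policy $x^*$ is unique, and there are matrices $K_t(\eta_t)$ and $M_t(\eta_t)$ such that

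$$
\hat x_t-x_t^*=K_t(\hat x_{t-1}-x^*_{t-1})-M_tz_t+o_p(n^{-1/2}),\qquad
z_t=\zeta_t+E[K_{t+1}^\top z_{t+1}\mid\eta_t],
$$

with $K_1=0$ and $z_T=0$. Consequently $n^{1/2}(\hat x-x^*)$ has a Gaussian limit. The distributions may be discrete, continuous or singular. The main point is that a generic choice of finitely many numbers gives differentiability with respect to the infinite-dimensional perturbation $\zeta$.

In §2 we describe a class of convex functions that is preserved by dynamic programming. The two results are proved for that class in §§3 and 4. In §5 we show that they apply under Condition L and give examples which mark their limits.

We write $E$ for expectation over the history and $E_t$ for integration over $\xi_{t+1},\dots,\xi_T$. The average over the sample of $\xi_{t+1}$ is denoted by $\hat E_t$. The symbols $\mathbb E$, $o_p$ and $O_p$ refer to the joint law of the samples and an independent history. The argument $\eta_t$ is usually omitted. Norms are Euclidean, and $\operatorname{Lip}(\phi)$ is the Lipschitz constant of $\phi$.

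## 2. Structure of the cost-to-go functions

Let $W\subset\mathbb R^d$ be finite. Vectors $u,u'$ are *$W$-conformal* if $(\nu\cdot u)(\nu\cdot u')\ge0$ for all $\nu\in W$. We call a proper, lower semicontinuous, convex function $\phi$ *$W$-convex* if

$$
\phi(z+u)+\phi(z+u')\le\phi(z)+\phi(z+u+u') \tag{2.1}
$$

for all $z$ and all $W$-conformal $u,u'$. Linear functions have this property, as do convex functions of $\nu\cdot z$ with $\nu\in W$. It is preserved by sums, by integrals and by enlarging $W$. In particular it holds for indicator functions of polyhedra with normals in $W$, and for $\|z\|^2$ if $W$ contains the coordinate vectors.

Inequality (2.1) is familiar from proximity and test set theory (Cook et al. 1986, Hochbaum and Shanthikumar 1990, Murota, Saito and Weismantel 2004). Lemmas 2.1 and 2.2 adapt those ideas and the basis decomposition of Walkup and Wets 1969. For finiteness results independent of the number of scenarios, see Aschenbrenner and Hemmecke 2007.

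Until §5, $(P_v)$ denotes the more general program

$$
(P_v)\qquad\text{minimize }\ E\sum_{t=1}^T\{h_t(x_{t-1},x_t,\eta_t)+v_t\cdot x_t\}\quad\text{subject to } x_t\in X_t .
$$

Here the $X_t$ are nonempty polytopes, the $v_t(\eta_t)$ are bounded Borel functions, $x_0=0$, and $h_1$ does not depend on $x_0$. Put $H_t(x,y)=h_t(x,y)$ for $y\in X_t$ and $H_t(x,y)=+\infty$ otherwise.

**Assumption A1.** *The functions $h_t$ are Borel, are $L$-Lipschitz in $(x,y)\in\mathbb R^{2m}$, and vanish at $(x,y)=(0,0)$.*

**Assumption A2.** *There is a finite set $W$ such that $H_t$ is $W$-convex for every $t$ and every history.*

From now on $C$ denotes constants depending only on $m$, $T$ and $W$. The dynamic programming equations are

$$
V_T^v=0,\qquad Q_t^v(x)=\min_y\{H_t(x,y)+v_t\cdot y+V_t^v(y)\},\qquad V_{t-1}^v=E_{t-1}Q_t^v. \tag{2.2}
$$

The functions $Q_t^v$ and $V_t^v$ are convex and $L$-Lipschitz on $\mathbb R^m$. The cost of a policy equals $Q_1^v$ plus the expected sum of its optimality gaps in (2.2). Hence a policy is optimal if and only if it attains these minima almost surely.

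We drop the superscript when $v=0$. Taking $v=0$ and replacing $E_{t-1}$ by $\hat E_{t-1}$ defines $\hat Q_t$ and $\hat V_t$. A *sample policy* is any policy that attains the minima in these sample equations and is jointly Borel in the samples and the history.

The following observation is used repeatedly. If $y$ minimizes $\phi+\delta$, where $\phi$ is proper convex and $\operatorname{Lip}(\delta)\le\epsilon$, then $y$ minimizes $\phi+\epsilon\|\cdot-y\|$. By the sum rule,

$$
y\ \text{ minimizes }\ y'\mapsto\phi(y')+a\cdot y'\ \text{ for some }\ \|a\|\le\epsilon. \tag{2.3}
$$

In particular, if two finite convex functions differ by an $\epsilon$-Lipschitz function, their subdifferentials at each point are within Hausdorff distance $\epsilon$.

By a *sign cone* we mean a set $\{z:\sigma_\nu\,\nu\cdot z\ge0\ \text{for all }\nu\in W\}$ with $\sigma_\nu=\pm1$. Any two vectors in one sign cone are conformal. The sign cones with nonempty interior cover the space, since their union is closed and dense.

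**Lemma 2.1.** *For finite $W\subset\mathbb R^k\times\mathbb R^l$ there are a constant $\kappa$ and a finite set $W'\subset\mathbb R^k$ such that every vector $(u,s)$ is a sum of two $W$-conformal vectors*

(a) *of the form $(u,s_1)$ and $(0,s_2)$ with $\|s_1\|\le\kappa\|u\|$, and also*

(b) *of the form $(u_1,s_1)$ and $(u_2,s_2)$, for any prescribed $W'$-conformal $u_1,u_2$ with $u_1+u_2=u$.*

**Proof.** Fix finitely many generators $(u^i,s^i)$ for each sign cone. For each linearly independent family of the $u^i$, including the empty one, describe the cone it generates by finitely many homogeneous linear inequalities. Let $W'$ consist of the normals of all these inequalities.

Write $(u,s)=\sum\lambda_i(u^i,s^i)$ with $\lambda\ge0$, using the generators of one sign cone. Decomposition of the polyhedron $\{\lambda\ge0:\sum\lambda_iu^i=u\}$ gives $\lambda=\sum_j\alpha_j\lambda^j+\mu$. Here the first term is a convex combination of basic feasible solutions, $\mu\ge0$, and $\sum\mu_iu^i=0$. Since there are finitely many bases, $\|\lambda^j\|$ is at most a constant times $\|u\|$. The coefficient vectors $\sum\alpha_j\lambda^j$ and $\mu$ give (a).

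In (b), if $\nu\in W'$ and $\nu\cdot u\ge0$, conformality forces $\nu\cdot u_1\ge0$ and $\nu\cdot u_2\ge0$. Thus $u_1$ and $u_2$ lie in the cone generated by the $u^i$ in the support of $\lambda^j$. Let $\lambda^{j,1},\lambda^{j,2}\ge0$ be their coefficient vectors. Linear independence gives $\lambda^j=\lambda^{j,1}+\lambda^{j,2}$. Now use $\sum\alpha_j\lambda^{j,1}$ and $\sum\alpha_j\lambda^{j,2}+\mu$. □

**Lemma 2.2.** *Let $\phi(x,y)$ be $W$-convex, and suppose that $\Phi(x)=\min_y\phi(x,y)$ is finite and attained for every $x$.*

(a) *The function $\Phi$ is $W'$-convex.*

(b) *The set $\operatorname{argmin}\phi(x,\cdot)$ is $\kappa$-Lipschitz in $x$ for the Hausdorff distance.*

(c) *If $\tilde\phi(x,y)=\phi(x,y)+\delta(y)$ satisfies the same hypotheses, then its minimum $\tilde\Phi$ satisfies $\operatorname{Lip}(\tilde\Phi-\Phi)\le\kappa\operatorname{Lip}(\delta)$.*

**Proof.** For (a), let $u_1,u_2$ be $W'$-conformal, and take minimizers $y$ at $x$ and $y'$ at $x+u_1+u_2$. Split $(u_1+u_2,y'-y)$ by Lemma 2.1(b) and apply (2.1).

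Next let $\phi(x,y)$ be finite and let $y'$ be a minimizer at $x+u$. Split $(u,y'-y)$ by Lemma 2.1(a). From (2.1) and $\phi(x,y+s_2)\ge\Phi(x)$ we get

$$
\phi(x+u,y+s_1)-\phi(x,y)\le\Phi(x+u)-\Phi(x),\qquad\|s_1\|\le\kappa\|u\|. \tag{2.4}
$$

If $y$ is a minimizer at $x$, then $y+s_1$ is one at $x+u$. This proves (b).

For (c), let $p\in\partial\tilde\Phi(x)$ and let $y$ minimize $\tilde\phi(x,\cdot)$. Then $(p,0)\in\partial\tilde\phi(x,y)$, so the left side of (2.4) is at least $p\cdot u-\kappa\operatorname{Lip}(\delta)\|u\|$. Hence the directional derivatives satisfy $\Phi'(x;u)\ge\tilde\Phi'(x;u)-\kappa\operatorname{Lip}(\delta)\|u\|$. Exchange the two functions and integrate along segments. □

By Lemma 2.2(a) and backward induction, all functions in (2.2), and their sample versions, satisfy (2.1) for finite sets depending only on $m$, $T$ and $W$. We include the coordinate vectors in these sets. Part (c) and backward induction then give, for every history,

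$$
\operatorname{Lip}(Q_t^v-Q_t^{v'})\le C\sum_{j\ge t}E_t\|v_j-v_j'\|,\qquad
\operatorname{Lip}(V_t^v-V_t^{v'})\le C\sum_{j>t}E_t\|v_j-v_j'\|. \tag{2.5}
$$

The next two lemmas say that changes in the subgradients of $W$-convex functions cannot cancel in an average. We enlarge $\kappa$ as needed. It still depends only on $W$ and the dimension.

**Lemma 2.3.** *Let $\phi(\cdot,\xi)$ be finite, differentiable and $W$-convex, and suppose that $g(\xi)=\nabla\phi(z',\xi)-\nabla\phi(z,\xi)$ is integrable for a measure $\mu$. Then*

$$
\int\|g\|\,d\mu\le\kappa\Big\|\int g\,d\mu\Big\|.
$$

**Proof.** Choose a sign cone $K$ with nonempty interior that contains $z'-z$. For $u\in K$, apply (2.1) to $su$ and $z'-z$ and let $s\downarrow0$. This gives $u\cdot g(\xi)\ge0$. If $e_K$ is the center of a unit ball contained in $K$, it follows that $\|g(\xi)\|\le e_K\cdot g(\xi)$. Integrate, and note that there are finitely many cones. □

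To remove differentiability we use the Moreau envelopes

$$
\phi^j(z)=\min_{y}\{\phi(y)+\tfrac j2\|y-z\|^2\}.
$$

They are continuously differentiable, have the same minimizers as $\phi$, inherit any Lipschitz bound, and increase to $\phi$. By Lemma 2.2(a) they satisfy (2.1) for a finite set independent of $j$ and $\phi$.

We also use Attouch's theorem in the following form (Rockafellar and Wets 1998, 7.4 and 12.35). If finite convex functions $\psi_j$ increase to a proper function $\psi$, then the graph of $\partial\psi$ is both the set of limits and the set of cluster points of sequences taken from the graphs of $\partial\psi_j$.

**Lemma 2.4.** *Let $\phi(\cdot,\xi)$ be $W$-convex and $\Phi=\int\phi(\cdot,\xi)\,d\mu$. Suppose that either $\mu$ is counting measure on two points, or $\mu$ is a probability measure and the functions are integrable and uniformly Lipschitz. Let $g(\xi)\in\partial\phi(z,\xi)$ be measurable and let $a\in\partial\Phi(z')$. Then there is a measurable $g'$, with $g'(\xi)\in\partial\phi(z',\xi)$ almost everywhere, such that*

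$$
\int g'\,d\mu=a,\qquad\int\|g'-g\|\,d\mu\le\kappa\Big\|a-\int g\,d\mu\Big\|.
$$

**Proof.** After subtracting linear functions we may assume $g=0$. Then $\nabla\phi^j(z,\xi)=0$. Attouch's theorem gives $z_j\to z'$ such that $g_j=\nabla\phi^j(z_j,\cdot)$ satisfies $\int g_j\,d\mu\to a$. By Lemma 2.3,

$$
\int\|g_j\|\,d\mu\le\kappa\Big\|\int g_j\,d\mu\Big\|.
$$

In both cases the $g_j$ are uniformly bounded. A weak cluster point $g'$ in $L^2(\mu)$ has integral $a$ and satisfies the required bound. For each $\xi$, Attouch's theorem shows that the distance from $g_j(\xi)$ to the closed convex set $\partial\phi(z',\xi)$ tends to zero. By Mazur's lemma, $g'(\xi)$ belongs to that set almost everywhere. □

## 3. Expansion of the sample policy

Let $x^*$ be an optimal policy of $(P_0)$. A *price process* for $x^*$ is a sequence of bounded Borel functions $p_t(\eta_t)$, with $p_1=p_{T+1}=0$, such that almost surely

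$$
(p_t,-q_t)\in\partial H_t(x^*_{t-1},x^*_t),\qquad q_t=E_tp_{t+1}. \tag{3.1}
$$

Backward induction shows that (3.1) implies $q_t\in\partial V_t(x_t^*)$ and $p_t\in\partial Q_t(x^*_{t-1})$. We may therefore take $\|p_t\|\le L$ everywhere.

Price processes exist. Indeed, if $p_t\in\partial Q_t(x^*_{t-1})$, then $(p_t,0)\in\partial(H_t+V_t)(x^*_{t-1},x^*_t)$. The sum rule gives $q_t\in\partial V_t(x_t^*)$ satisfying the inclusion in (3.1). Lemma 2.4 then represents $q_t$ as $E_tp_{t+1}$ with $p_{t+1}\in\partial Q_{t+1}(x_t^*)$.

Here and below, selections can be made measurably in the history and the samples. The requirements on $g'$ in Lemma 2.4 define a Borel subset of the product of the parameter space and the separable space $L^2(\mu)$. The von Neumann–Aumann selection theorem applies, and a measurable $L^2$-valued map has a jointly measurable version.

Define $\zeta$ by (1.1), so that $\zeta_t=(\hat E_t-E_t)p_{t+1}$.

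**Theorem 3.1.** *Suppose that Assumptions A1 and A2 hold. Let $x^*$ be any optimal policy, $p$ any price process for it, and $\hat x$ any sample policy. Then the following hold for every $n$.*

(a) *There are bounded functions $r_t$ of $\eta_t$ and the samples such that, with probability one, $\hat x$ is optimal for $(P_{\zeta+r})$, and*

$$
\mathbb E\sum_{t=1}^T\|r_t\|\le CLn^{-3/4}. \tag{3.2}
$$

(b) *There is a random vector $\rho$ with $\mathbb E\|\rho\|\le CLn^{-3/4}$ such that, with probability one, $\hat x_1$ is an optimal first-stage decision of $(P_v)$ for $v=(\zeta_1+\rho,\zeta_2,\dots,\zeta_T)$.*

The probabilistic input is the next lemma. Part (a) is a global estimate, of the kind obtained by Ruan 2024 for other classes of functions. Part (b) is the local estimate that produces the exponent $3/4$.

**Lemma 3.1.** *Let $\phi(\cdot,\xi)$ be integrable, $W$-convex and $L$-Lipschitz functions on $\mathbb R^m$. Let $\Phi=E\phi$, and let $\hat\Phi=\hat E\phi$ be the average over an i.i.d. sample of size $n$.*

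(a) *We have $\mathbb E\operatorname{Lip}(\hat\Phi-\Phi)^2\le CL^2/n$.*

(b) *Suppose that the functions $\phi(\cdot,\xi)$ have a common minimizer, and let $0<\theta\le1$. There is a random variable $D\ge0$ with $\mathbb ED\le CL/(n\theta)$ such that*

$$
\operatorname{dist}(a,\partial\Phi(z))\le\theta\|a\|+D\qquad\text{for all } z \text{ and all } a\in\partial\hat\Phi(z).
$$

**Proof.** Suppose first that the functions are differentiable, and put $g_z=\nabla\phi(z,\cdot)$. Lemma 2.3, applied to the empirical measure, gives

$$
\hat E\|g_z-g_{z'}\|^2\le2\kappa L\,\|\hat Eg_z-\hat Eg_{z'}\|.
$$

Consider the class $\{g_z:\hat E\|g_z\|\le\lambda\}$. Its means lie in a ball of radius $\lambda$ in $\mathbb R^m$. In the empirical $L^2$ norm, its members therefore have norm at most $(L\lambda)^{1/2}$, and its $\epsilon$-covering number is at most $(1+4\kappa L\lambda/\epsilon^2)^m$.

Let $\sigma_i$ be independent random signs and put $R_z=\|n^{-1}\sum_i\sigma_ig_z(\xi^i)\|$. Let $S(\lambda)$ be the supremum of $R_z$ over this class. Dudley's entropy bound (van der Vaart and Wellner 1996, §2.2), applied to each coordinate conditionally on the sample, gives

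$$
\mathbb E\,S(\lambda)^4\le C(L\lambda/n)^2. \tag{3.3}
$$

With $\lambda=L$, symmetrization proves (a).

For (b) we use symmetrization with an offset, as in Liang, Rakhlin and Sridharan 2015. Put $\beta=\theta/(3\kappa)$ and

$$
D_0=\sup_z\big\{\|(\hat E-E)g_z\|-\beta(\hat E+E)\|g_z\|\big\}.
$$

The expression in braces vanishes at the common minimizer, so $D_0\ge0$. By Jensen's inequality, replacing $E$ by the average over an independent second sample can only increase $\mathbb ED_0$. The offset is unchanged when corresponding observations of the two samples are exchanged. Hence

$$
\mathbb ED_0\le2\,\mathbb E\sup_z\{R_z-\beta\hat E\|g_z\|\}.
$$

With $\lambda_k=2^kL/(n\beta^2)$, the last supremum is at most

$$
S(\lambda_0)+\sum_{k\ge1}\big(S(\lambda_k)-\beta\lambda_{k-1}\big)_+
\le S(\lambda_0)+\sum_{k\ge1}\frac{S(\lambda_k)^4}{(\beta\lambda_{k-1})^3}.
$$

By (3.3), the term with index $k\ge0$ has expectation at most $C2^{-k}L/(n\beta)$. Thus $\mathbb ED_0\le CL/(n\theta)$.

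The gradients vanish at the common minimizer, so Lemma 2.3 gives $E\|g_z\|\le\kappa\|Eg_z\|$, and likewise for $\hat E$. Therefore

$$
\|(\hat E-E)g_z\|\le\tfrac\theta3\big(2\|\hat Eg_z\|+\|(\hat E-E)g_z\|\big)+D_0,
$$

which proves (b) with $D=3D_0/2$.

In general, apply these results to the Moreau envelopes $\phi^j$. Part (a) follows from Fatou's lemma, since the Lipschitz constant is lower semicontinuous under pointwise convergence. For (b), let $D^j$ be the variables obtained for $\phi^j$ and put $D=\liminf D^j$. Fatou's lemma bounds $\mathbb ED$. Given $a\in\partial\hat\Phi(z)$, Attouch's theorem gives $z_j\to z$ with $\hat E\nabla\phi^j(z_j)\to a$. Along a subsequence, $D^j\to D$ and the bounded vectors $E\nabla\phi^j(z_j)$ converge to some $a'\in\partial\Phi(z)$. Then $\|a-a'\|\le\theta\|a\|+D$. □

The suprema in this proof can be taken over rational $z$. Hence $D$ is jointly measurable in the sample and any parameters of $\phi$.

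**Proof of Theorem 3.1.** We first bound the errors in the slopes. (The idea of controlling sampled dynamic programs through their subgradients appears in Levi, Roundy and Shmoys 2007 and Swamy and Shmoys 2012.) We have $\hat Q_T=Q_T$ and

$$
\hat V_t-V_t=(\hat E_t-E_t)\hat Q_{t+1}+E_t(\hat Q_{t+1}-Q_{t+1}).
$$

The function $\hat Q_{t+1}$ involves only the samples of stages $t+2,\dots,T$. Conditionally on these and on $\eta_t$, Lemma 3.1(a) applies to the first term. Lemma 2.2(c) and backward induction give

$$
\mathbb E\operatorname{Lip}(\hat Q_t-Q_t)^2\le CL^2/n. \tag{3.4}
$$

We now go forward in time and construct functions $\hat p_t$ of $\eta_t$ and the samples such that

$$
\hat p_t\in\partial\hat Q_t(\hat x_{t-1})\ \text{ almost surely},\qquad\mathbb E\|\hat p_t-p_t\|\le CLn^{-1/2}. \tag{3.5}
$$

Start with $\hat p_1=0$. Suppose that $\hat p_t$ has been constructed and $t<T$.

*Step 1: prices at the true decision.* Let $\tilde p$ be the projection of $p_{t+1}$ onto $\partial\hat Q_{t+1}(x_t^*)$. By (3.4), $\mathbb E\|\tilde p-p_{t+1}\|^2\le CL^2/n$. Put

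$$
e=(\hat E_t-E_t)(\tilde p-p_{t+1}).
$$

Since $\tilde p$ does not involve the sample of stage $t+1$, a conditional variance calculation gives $\mathbb E\|e\|^2\le CL^2/n^2$. The vector

$$
\tilde q=\hat E_t\tilde p=E_t\tilde p+\zeta_t+e \tag{3.6}
$$

belongs to $\partial\hat V_t(x_t^*)$ and satisfies $\mathbb E\|\tilde q-q_t\|\le CLn^{-1/2}$.

*Step 2: passage to the sample decision.* At $(x^*_{t-1},x^*_t)$, the functions $H_t(x,y)$ and $\hat V_t(y)$ have the subgradients $(p_t,-q_t)$ and $(0,\tilde q)$. At $(\hat x_{t-1},\hat x_t)$, their sum has the subgradient $(\hat p_t,0)$. The two-point case of Lemma 2.4 gives $\hat q_t\in\partial\hat V_t(\hat x_t)$ such that

$$
(\hat p_t,-\hat q_t)\in\partial H_t(\hat x_{t-1},\hat x_t) \tag{3.7}
$$

and

$$
\|\hat q_t-\tilde q\|\le C\big(\|\hat p_t-p_t\|+\|\tilde q-q_t\|\big).
$$

In particular, $\mathbb E\|\hat q_t-\tilde q\|\le CLn^{-1/2}$. This does not require $\hat x_t$ to be close to $x_t^*$.

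*Step 3: passage to the true distribution.* Condition on $\eta_t$ and on the samples of stages $t+2,\dots,T$. The functions

$$
\phi(y,\xi)=\hat Q_{t+1}(y,\eta_t,\xi)-\tilde p(\eta_t,\xi)\cdot y
$$

are $2L$-Lipschitz and have the common minimizer $x_t^*$. Moreover, $\hat q_t-\tilde q\in\partial(\hat E_t\phi)(\hat x_t)$. Let $a$ be the projection of this vector onto $\partial(E_t\phi)(\hat x_t)$. Lemma 3.1(b) holds at all points simultaneously, so it applies at $\hat x_t$. With $\theta=n^{-1/4}$ it gives

$$
\mathbb E\|\hat q_t-\tilde q-a\|\le n^{-1/4}\,\mathbb E\|\hat q_t-\tilde q\|+CLn^{-3/4}\le CLn^{-3/4}. \tag{3.8}
$$

It follows also that $\mathbb E\|a\|\le CLn^{-1/2}$.

*Step 4: the next prices.* Lemma 2.4, with $g=0$, gives $g'(\xi)\in\partial\phi(\hat x_t,\xi)$ such that $E_tg'=a$ and $E_t\|g'\|\le C\|a\|$. Then $\hat p_{t+1}=\tilde p+g'$ satisfies (3.5). By (3.6),

$$
\hat q_t-E_t\hat p_{t+1}=\zeta_t+r_t,\qquad\text{where}\quad r_t=e+(\hat q_t-\tilde q-a). \tag{3.9}
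$$

This completes the induction. At the last stage put $\hat q_T=\hat p_{T+1}=r_T=0$, so that (3.7) holds there too. The bound (3.2) follows from (3.8) and the estimate of $e$.

Let $v=\zeta+r$, which is bounded by (3.9). For any feasible policy $x$, (3.7) and (3.9) give

$$
H_t(x_{t-1},x_t)+v_t\cdot x_t\ \ge\ H_t(\hat x_{t-1},\hat x_t)+v_t\cdot\hat x_t+\hat p_t\cdot(x_{t-1}-\hat x_{t-1})-(E_t\hat p_{t+1})\cdot(x_t-\hat x_t).
$$

Sum over $t$ and take the expectation over the history. The price terms telescope to zero, which proves (a).

By (2.5), the first-stage objectives of $(P_{\zeta+r})$ and $(P_\zeta)$ differ by a function with Lipschitz constant at most $C\sum_tE\|r_t\|$. Part (b) now follows from (2.3). □

Let $L^1$ and $L^2$ denote the spaces of integrable and square integrable sequences $(w_t(\eta_t))$. Each $\zeta_t$ is an average of bounded, centered, i.i.d. elements of a separable Hilbert space, and different $\zeta_t$ are independent. Hence $n^{1/2}\zeta$ converges in distribution in $L^2$ to a centered Gaussian element $Z$. By Theorem 3.1, $n^{1/2}(\zeta+r)$ converges in distribution to $Z$ in $L^1$. The limit behavior of $\hat x$ is thereby reduced to sensitivity analysis of $(P_v)$ at $v=0$.

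## 4. Asymptotic normality

Consider the solution sets of the individual stages of the true program under a linear perturbation,

$$
Y_t(x,a)=\operatorname*{argmin}_y\{H_t(x,y)+V_t(y)+a\cdot y\}.
$$

We require differentiability of $Y_t$ in the state only along a subspace. This allows the state to lie on a kink.

**Assumption B.** *There are an optimal policy $x^*$, linear subspaces $U_t\subset\mathbb R^m$ with $U_0=\{0\}$, and matrices $K_t,M_t$ with ranges in $U_t$, all measurable functions of $\eta_t$, with the following property. For almost every history,*

$$
\sup_{y\in Y_t(x^*_{t-1}+u,\,a)}\|y-x_t^*-K_tu+M_ta\|=o(\|u\|+\|a\|) \tag{4.1}
$$

*as $u\in U_{t-1}$ and $a\in\mathbb R^m$ tend to zero.*

No uniformity in the history is required. Assumption B implies that $x^*$ is almost surely unique. We set $K_t=0$ on $U_{t-1}^\perp$, so that $\|K_t\|\le C$ by Lemma 2.2(b).

The matrix $M_t$ is symmetric and positive semidefinite. Indeed, $Y_t(x^*_{t-1},\cdot)$ is the superdifferential of a concave function. After rescaling, $a\mapsto M_ta$ is a locally uniform limit of subdifferentials. It is therefore monotone, and its integrals around closed polygons vanish.

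For $w\in L^1$ define $d(w)$ by

$$
z_T=w_T,\quad z_t=w_t+E_t[K_{t+1}^\top z_{t+1}];\qquad d_0=0,\quad d_t=K_td_{t-1}-M_tz_t. \tag{4.2}
$$

Note that $d_t\in U_t$. Let $L^0$ be the space of policies with the topology of convergence in probability. Then $d:L^1\to L^0$ is linear and continuous.

**Lemma 4.1.** *Suppose that Assumptions A1, A2 and B hold. Let $s_k\downarrow0$, let bounded processes $w^k$ converge to $w$ in $L^1$, and let $x^k$ be optimal for $(P_{s_kw^k})$. Then $(x^k-x^*)/s_k\to d(w)$ in $L^0$.*

**Proof.** By passing to subsequences, we may assume that $w^k\to w$ almost surely and that $\bar w=\sup_k\|w^k\|$ is integrable. Write $s=s_k$ and $v=s_kw^k$, and put

$$
\Delta_t(y)=v_t\cdot y+V_t^v(y)-V_t(y).
$$

By (2.5), $\operatorname{Lip}(\Delta_t)\le CsE_t\bar w$. We prove by backward induction that, for almost every history,

$$
s^{-2}[\Delta_t(x_t^*+su)-\Delta_t(x_t^*)]\to z_t\cdot u\qquad\text{for all }u\in U_t. \tag{4.3}
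$$

By the Lipschitz bound, this convergence is locally uniform and is unaffected by adding $o(1)$ to $u$. It clearly holds for $t=T$.

Fix a history for which (4.1) and (4.3) hold at stage $t$. Let $u_k\to u\in U_{t-1}$ and $\tau\in[0,1]$, and put

$$
G_k(y)=H_t(x^*_{t-1}+su_k,y)+V_t(y).
$$

We claim that any minimizers $y_k$ of $G_k+\tau\Delta_t$ satisfy

$$
(y_k-x_t^*)/s\to K_tu-\tau M_tz_t. \tag{4.4}
$$

Let $y_k(b)$ denote any minimizer of $G_k(y)+sb\cdot y$. By (4.1) and Lemma 2.2(b),

$$
y_k(b)=x_t^*+s(K_tu-M_tb)+o(s), \tag{4.5}
$$

uniformly for bounded $b$. The concave function $g_k(b)=\min_y\{G_k(y)+sb\cdot(y-x_t^*)\}$ has the supergradient $s(y_k(b)-x_t^*)$. Integration along the segment from $0$ to $b$ gives

$$
g_k(b)=g_k(0)+s^2\big(b\cdot K_tu-\tfrac12b\cdot M_tb\big)+o(s^2).
$$

Hence $G_k(y_k(b))=g_k(0)+\tfrac12s^2\,b\cdot M_tb+o(s^2)$. Since $K_tu-M_tb\in U_t$, (4.3) now gives

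$$
(G_k+\tau\Delta_t)(y_k(b))=\alpha_k+\tfrac12s^2(b-\tau z_t)\cdot M_t(b-\tau z_t)+o(s^2),
$$

where $\alpha_k$ does not depend on $b$. By (2.3), $y_k$ is of the form $y_k(b_k)$ with $b_k$ bounded uniformly in $k$ and $\tau$. Comparison with $b=\tau z_t$ shows that $M_t(b_k-\tau z_t)\to0$. Together with (4.5), this proves (4.4). It also follows from (4.5) that $y_k-x_t^*=O(s)$ uniformly in $\tau$.

For fixed $x$, the function $\tau\mapsto\min_y\{H_t(x,y)+V_t(y)+\tau\Delta_t(y)\}$ is concave. If $y^\tau(x)$ is a minimizer, then $\Delta_t(y^\tau(x))$ is a supergradient. Thus

$$
(Q_t^v-Q_t)(x)=\int_0^1\Delta_t(y^\tau(x))\,d\tau.
$$

Apply this at $x^*_{t-1}+su$ and at $x^*_{t-1}$. By (4.3), (4.4) and bounded convergence,

$$
s^{-2}\big[(Q_t^v-Q_t)(x^*_{t-1}+su)-(Q_t^v-Q_t)(x^*_{t-1})\big]\to z_t\cdot K_tu .
$$

By (2.5), the left side is bounded in absolute value by $C\|u\|E_t\bar w$. Since $x^*_{t-1}$ and $U_{t-1}$ do not depend on $\xi_t$, we may apply $E_{t-1}$ and use dominated convergence. Adding $w^k_{t-1}\cdot u$ gives (4.3) at stage $t-1$.

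Thus (4.4) holds at every stage. The lemma follows by forward induction, with $\tau=1$ and $u_k=(x^k_{t-1}-x^*_{t-1})/s$. □

**Theorem 4.1.** *Suppose that Assumptions A1, A2 and B hold. Then, for any price process, every sample policy satisfies*

$$
\hat x_t=x_t^*+d_t(\zeta)+o_p(n^{-1/2}),\qquad t=1,\dots,T. \tag{4.6}
$$

*Moreover, $n^{1/2}(\hat x-x^*)$ converges in distribution in $L^0$ to the centered Gaussian process $d(Z)$. In particular, $n^{1/2}(\hat x_1-x_1^*)$ converges in distribution to $N(0,M_1\Sigma M_1)$, where*

$$
\Sigma=\sum_{t=2}^T\operatorname{Cov}\big(E[K_2^\top\cdots K_{t-1}^\top p_t\mid\xi_t]\big) \tag{4.7}
$$

*and an empty product is the identity matrix.*

**Proof.** By Theorem 3.1, $\hat x$ is optimal for $(P_{sw'})$ with $s=n^{-1/2}$ and $w'=n^{1/2}(\zeta+r)$. The sequence $w=n^{1/2}\zeta$ is tight in $L^1$, and $\|w'-w\|_{L^1}\to0$ in probability.

Let $x$ range over the optimal policies of $(P_{sw'})$. By Lemma 4.1 and the continuity of $d$, the difference $(x-x^*)/s-d(w)$ tends to zero in $L^0$ as $s\to0$ and $\|w'-w\|_{L^1}\to0$, uniformly for $w$ in any compact subset of $L^1$. This proves (4.6). The continuous mapping theorem gives the limit $d(Z)$.

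Finally, $d_1(\zeta)=-M_1z_1$ with $z_1=\sum_{t=2}^TE[K_2^\top\cdots K_{t-1}^\top\zeta_{t-1}]$. The term with index $t$ is the centered sample mean of the function of $\xi_t$ that appears in (4.7). These terms are independent. □

We now show that Assumption B is almost always satisfied.

**Theorem 4.2.** *Suppose that Assumptions A1 and A2 hold. For Lebesgue almost every $\gamma\in\mathbb R^{mT}$, the program with stage costs $h_t(x,y)+\gamma_t\cdot y$ satisfies Assumption B. The conclusions of Theorem 4.1 therefore hold for that program.*

**Proof.** For a fixed history $\eta=\eta_T$, let $\Gamma_\eta(\gamma)$ be the set of paths $x=(x_1,\dots,x_T)$ that attain the minima in (2.2) with $v=\gamma$. This multifunction has nonempty values in a fixed compact set, and its graph is closed.

*Step 1: uniqueness.* The optimal value of $(P_\gamma)$ is finite and concave in $\gamma$. The vector $(Ex_1,\dots,Ex_T)$ is a supergradient for every optimal policy $x$. Let $\gamma$ be a point of differentiability and $x^*$ an optimal policy.

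Suppose that, with positive probability, the minimizer at stage $t$ from the state $x^*_{t-1}$ is not unique. Select the minimizers with the largest and the smallest value of a suitable coordinate, and continue optimally. This gives two optimal policies with different $Ex_t$, a contradiction. Hence, for almost every $\gamma$, the set $\Gamma_\eta(\gamma)$ is a singleton for almost every $\eta$.

*Step 2: differentiability along a history.* Fix $\eta$. We adapt the use of Minty's parametrization in Mignot 1976. The multifunction $-\Gamma_\eta$ need not be monotone, and we compensate by giving the stages different scales.

Let $0<\epsilon<1$. For $x\in\Gamma_\eta(\gamma)$ put $\theta_t=\gamma_t-\epsilon^tx_t$. By the optimality condition, $x_t$ is the unique minimizer of

$$
H_t(x_{t-1},y)+V_t^\gamma(y)+\theta_t\cdot y+\tfrac12\epsilon^t\|y\|^2.
$$

Let $(\gamma',x',\theta')$ be another such triple. Replacing $x_{t-1}$ by $x'_{t-1}$ moves the minimizer by at most $C\|x_{t-1}-x'_{t-1}\|$, by Lemma 2.2(b). The constant does not depend on $\epsilon$. By (2.5), replacing $(\gamma,\theta)$ by $(\gamma',\theta')$ then adds a function with Lipschitz constant at most

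$$
\|\theta_t-\theta_t'\|+C\sum_{j>t}\|\gamma_j-\gamma_j'\|\le C\|\theta-\theta'\|+C\epsilon^{t+1}\|x-x'\|.
$$

By (2.3) and strong convexity, this moves the minimizer by at most $\epsilon^{-t}$ times that amount. Therefore

$$
\|x_t-x_t'\|\le C\|x_{t-1}-x'_{t-1}\|+C\epsilon\|x-x'\|+C\epsilon^{-T}\|\theta-\theta'\|.
$$

Iteration over $t$ gives $\|x-x'\|\le C\epsilon\|x-x'\|+C\epsilon^{-T}\|\theta-\theta'\|$. Fix $\epsilon$ with $C\epsilon\le1/2$. Then, on the graph of $\Gamma_\eta$, both $x$ and $\gamma$ are Lipschitz functions of $\theta$. Extend them to Lipschitz maps $x(\theta)$ and $\gamma(\theta)$ on $\mathbb R^{mT}$.

Consider the set of $\theta$ at which one of these maps is not differentiable or $\nabla\gamma(\theta)$ is singular. By Rademacher's theorem and the area formula (Evans and Gariepy 1992, Chapter 3), its image under $\gamma(\cdot)$ has measure zero.

Suppose that $\gamma$ lies outside this image and that $\Gamma_\eta(\gamma)=\{x\}$. If $\gamma'\to\gamma$ and $x'\in\Gamma_\eta(\gamma')$, then $x'\to x$ by compactness and closedness of the graph. Hence $\theta'\to\theta$. Since $\nabla\gamma(\theta)$ is invertible, we obtain

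$$
\sup_{x'\in\Gamma_\eta(\gamma')}\|x'-x-J(\gamma'-\gamma)\|=o(\|\gamma'-\gamma\|),\qquad J=\nabla x(\theta)\,\nabla\gamma(\theta)^{-1}. \tag{4.8}
$$

The set of pairs $(\gamma,\eta)$ that admit such an expansion is measurable for the completed product measure. Indeed, using rational approximations of $J$, it is described by countably many conditions on projections of Borel sets. By Step 1 and Fubini's theorem, for almost every $\gamma$, (4.8) holds for almost every $\eta$.

*Step 3: the stagewise derivatives.* Fix such a $\gamma$ and absorb it into the costs, so that $\gamma=0$. Fix a history for which (4.8) holds at the optimal path $x^*$. Let $J_t$ be the $t$-th block row of $J$, let $J_0=0$, and let $U_t$ be the range of $J_t$. Every path that is optimal up to stage $t$ extends to a full optimal path. Hence $J_t$ depends only on $\eta_t$.

We claim that the linear map

$$
\gamma\mapsto(J_{t-1}\gamma,\gamma_t,\dots,\gamma_T)\quad\text{is onto }\ U_{t-1}\times\mathbb R^{m(T-t+1)}. \tag{4.9}
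$$

Prescribe $a_t,\dots,a_T$ and put $\gamma_j=sa_j$ for $j\ge t$. Recall that $V_j^\gamma$ depends only on $\gamma_{j+1},\dots,\gamma_T$. By (2.3) and (2.5), we can choose $\gamma_{t-1},\dots,\gamma_1$ successively, each of size $O(s)$, so that $x_j^*$ minimizes

$$
H_j(x^*_{j-1},y)+V_j^\gamma(y)+\gamma_j\cdot y,\qquad j<t.
$$

The path $x_1^*,\dots,x^*_{t-1}$ thus remains optimal, and (4.8) gives $J_{t-1}\gamma=o(s)$. A cluster point of $\gamma/s$ as $s\downarrow0$ lies in the kernel of $J_{t-1}$ and has the prescribed last components. This proves (4.9).

Choose a linear map $\gamma(u,a)$ on $U_{t-1}\times\mathbb R^m$ such that $J_{t-1}\gamma=u$, $\gamma_t=a$, and $\gamma_j=0$ for $j>t$. Then $V_t^\gamma=V_t$. Take $x\in\Gamma_\eta(\gamma(u,a))$. By (4.8),

$$
x_{t-1}=x^*_{t-1}+u+o(\|u\|+\|a\|).
$$

Every element of $Y_t(x_{t-1},a)$ continues $x_1,\dots,x_{t-1}$ optimally. By (4.8) it therefore equals $x_t^*+J_t\gamma(u,a)+o(\|u\|+\|a\|)$. By Lemma 2.2(b), the same holds for $Y_t(x^*_{t-1}+u,a)$. This is (4.1) with

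$$
K_tu-M_ta=J_t\gamma(u,a)\in U_t .
$$

With the convention $K_t=0$ on $U_{t-1}^\perp$, the matrices $J_t$, $K_t$ and $M_t$ are limits of difference quotients. They are therefore measurable functions of $\eta_t$. □

## 5. A discussion of the assumptions

We first verify that the results apply to the linear program of §1 under Condition L. For $t\ge2$, let $\operatorname{vio}_t(x,y)$ be the sum of the positive parts of the components of $A_ty+B_tx-b_t$. By the error bound of Hoffman 1952, there is a constant $\beta$, depending only on the constraint matrices, with the following property. For $x\in X_{t-1}$ and $y\in X_t$, the distance from $y$ to the feasible set of stage $t$ is at most $\beta\operatorname{vio}_t(x,y)$. Put $h_1(x,y)=c_1\cdot y$ and

$$
h_t(x,y)=c_t\cdot y+\mu_t\{\operatorname{vio}_t(x,y)-\operatorname{vio}_t(0,0)\},\qquad t\ge2 .
$$

Let $\bar c$ bound the norms of the costs. Let $\ell_t$ be a Lipschitz constant of $h_t$ in $x$, determined by $\mu_t$ and the possible values of $B_t$, and let $\ell_{T+1}=0$. Going backward in time, choose

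$$
\mu_t>\beta(\bar c+3\ell_{t+1}).
$$

Assumption A1 then holds. Assumption A2 holds with $W$ consisting of the rows of all possible matrices $(B_t,A_t)$ and the vectors $(0,\nu)$, where $\nu$ runs over the normals of the inequalities defining the $X_t$.

The functions $V_t^v$ and $\hat V_t$ are $\ell_{t+1}$-Lipschitz. Suppose that $\|v_t\|\le2\ell_{t+1}$ for $t\ge2$. For $x\in X_{t-1}$, moving an infeasible $y\in X_t$ to the nearest feasible point then strictly decreases the objective in (2.2). By backward induction, the penalized and the constrained programs have the same minimizers at every stage. The same is true of their sample versions.

The perturbations in Theorem 3.1 satisfy this bound almost surely. By (1.1) and (3.9), both $\zeta_t$ and $\zeta_t+r_t$ are differences of two vectors of norm at most $\ell_{t+1}$. Condition (3.1) becomes the usual optimality system of the linear program, with $p_t=B_t^\top\pi_t$ and multipliers between $0$ and $\mu_t$. Since the $\mu_t$ may be taken arbitrarily large, every bounded optimal dual process can be used. This proves the first result stated in §1. For the second, apply Theorem 4.2 on the ball $\|\gamma\|\le j$, with $\bar c+j$ in place of $\bar c$, for $j=1,2,\dots$.

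Separable convex, uniformly Lipschitz terms can also be added to the $h_t$ without leaving the scope of Assumptions A1 and A2. In the following examples we ignore additive constants.

*The exponent $3/4$ is best possible.* Take $T=2$, $X_1=[0,1]$, $h_1=0$ and $h_2=|x_1-\xi_2|$, with $\xi_2$ uniform on $[0,1]$. Then $\hat x_1$ is a sample median and $\zeta_1=2\hat F(1/2)-1$, where $\hat F$ is the empirical distribution function. Optimality of $\hat x_1$ for $(P_{\zeta+r})$ forces

$$
r_1=-2\{\hat x_1+\hat F(1/2)-1\}.
$$

By Kiefer 1967, $n^{3/4}r_1$ has a nondegenerate limit distribution.

*The exceptional set in Theorem 4.2 is needed, even when the first-stage problem is regular.* Modify the last example by taking $T=3$, $X_2=[0,2]$ and

$$
h_2=|x_1-\xi_2|+2(x_2-x_1-1)_+,\qquad h_3=\xi_3x_2,
$$

where $\xi_3=\pm1$ with equal probabilities. The true first-stage objective is still a strictly convex quadratic with the interior minimizer $1/2$. Now $\zeta_2$ is the sample mean of $\xi_3$, and the first-stage objective of $(P_\zeta)$ is

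$$
E|x_1-\xi_2|+\zeta_1x_1+(1+x_1)\min\{\zeta_2,0\}.
$$

Theorem 3.1(b) gives

$$
\hat x_1=\tfrac12-\tfrac12\big(\zeta_1+\min\{\zeta_2,0\}\big)+O_p(n^{-3/4}).
$$

The limit distribution has positive mean and is not normal. Theorem 3.1 identifies it although Assumption B fails.

*Continuously distributed matrices behave differently.* Choose $x\in[0,1]$ at the first stage and $y\in[0,1]$ at a deterministic second stage. At the third stage pay

$$
(x-u)_++(ay-a^2-x)_+-\sigma y,
$$

where $u,a,\sigma$ are independent, $u$ and $a$ are uniform on $[0,1]$, and $\sigma=\pm1$ with equal probabilities. This can be written as a linear program that satisfies Condition L except that $a$ is a matrix entry. The true first-stage objective is $x^2/2$, so an estimate such as (3.4) would give $\hat x=O_p(n^{-1/2})$.

The sample solution $(\hat x,\hat y)$ converges to the unique true solution $(0,0)$. Once the upper bounds are inactive, the optimality conditions give weights $\omega_i\in[0,1]$ with

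$$
n^{-1}\sum_i\omega_i\le\hat x+O_p(n^{-1/2}),\qquad n^{-1}\sum_i\omega_ia_i\ge\bar\sigma,
$$

where $\bar\sigma$ is the sample mean of $\sigma$. The weight $\omega_i$ is zero if $a_i>\hat y$. It is one if $a_i\hat y-a_i^2>\hat x$, that is, on an interval of length $(\hat y^2-4\hat x)_+^{1/2}$.

The first inequality bounds this length by $\hat x+O_p(n^{-1/2})$, so $\hat y^2\le5\hat x+O_p(n^{-1/2})$. The second then gives

$$
\bar\sigma\le\sqrt5\,\{\hat x+O_p(n^{-1/2})\}^{3/2}.
$$

Hence $\hat x$ is at least of order $n^{-1/3}$ with probability bounded away from zero. The estimates of §3 therefore require some restriction on the matrices. We do not know whether asymptotic normality for almost every cost shift survives without one.

Finally, our constants may grow very rapidly with $T$, and we make no claim about their size. The results concern a fixed horizon and one sample per stage. Infinite horizons, and scenario trees sampled independently at every node, are not treated here.
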